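\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\Lip}{\mathrm{Lip}}

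\title[Universal approximation with regularity-structure features]
{Universal approximation with regularity-structure features
for heat equations and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Model features are built from a space--time signal by heat convolutions and
products. Chevyrev, Gerasimovi\v cs and Weber proposed them as a
multidimensional counterpart of the path signature. We prove the uniqueness
and universal approximation theorems for these features on the torus, in every
dimension and for distribution-valued forcing. The features at a single
space--time point determine the whole past of the signal up to one orthogonal
change of the space variable. Their affine combinations approximate exactly
the functionals that respect this symmetry, both uniformly on compact sets
and, under Gaussian forcing, in $L^q$ for every finite $q$. No clipping or
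normalization is needed. If time is included as a channel, trees of bounded
height suffice, and first derivatives remove the symmetry. As applications, we
obtain consistency of least-squares regression on model features and a
universality theorem for space--time white noise that uses no renormalized
products.
\end{abstract}
\maketitle

\section{Introduction}

Linear regression can learn a map only if the features retain the information
on which the map depends and their span is large enough. For time-ordered data,
the path signature meets both requirements. It determines the path up to
tree-like equivalence \cite{Chen,HL,BGLY}, and its linear functionals are
universal approximators \cite{LLN}. For data indexed by space as well as time,
Chevyrev, Gerasimovi\v cs and Weber \cite{CGW} replaced the signature by a
\emph{model feature vector}, inspired by regularity structures \cite{Hairer}.
These features are also the basis of several neural operators for stochastic
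partial differential equations (SPDEs) \cite{Hu,Gong}.

To describe them, consider
\begin{equation}\label{eq:she}
   \partial_tu-\Delta u=F(u)+\eta\quad\text{on }(0,T]\times\T^d,
   \qquad u(0)=u_0 .
\end{equation}
Let $S(t)=e^{t\Delta}$, let $K$ be the space--time heat convolution, and put
$v=(v^1,v^2)=(S(\cdot)u_0,K\eta)$. The features $\tau[v]$ are the functions
\[
   v^i,\qquad K[v^iv^j],\qquad K\big[v^iK[(v^j)^3]\big],\qquad\ldots,
\]
indexed by rooted trees. Algorithm~1 of \cite{CGW} fits an affine readout of
their values at one point, which we take to be $(T,0)$:
\begin{equation}\label{eq:readout}
   \ell(v)=a_0+\sum_{j=1}^Na_j\,\tau_j[v](T,0).
\end{equation}
The justification given there is a heuristic Picard--Taylor expansion of the
solution of an equation with smooth coefficients. The authors also propose the
method for other functionals of the signal. This leaves open the counterparts
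of the two basic theorems on signatures: \emph{what does the model at one point
determine, and which functionals can \eqref{eq:readout} approximate?} To our
knowledge, neither question has been answered.

We answer both for the periodic heat operator in every dimension $d\ge1$.
Theorem~\ref{thm:unique} shows that two signals have the same features at
$(T,0)$ if and only if, for a single matrix $R\in O(d)$,
\begin{equation}\label{eq:congruent}
   v'(t,Rz)=v(t,z)\qquad\text{for all }(t,z)\in[0,T]\times\R^d .
\end{equation}
Call a functional \emph{invariant} if it takes the same value on any two such
signals. Theorems~\ref{thm:compact} and~\ref{thm:Lq} identify the closure of
the readouts with the invariant functionals. In particular, let $\eta$ be a
Gaussian distribution of parabolic regularity greater than $-2$, and let $G$ be
continuous, invariant and of polynomial growth. For all $M,\varepsilon>0$ and
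$q\in[1,\infty)$, some readout satisfies
\begin{equation}\label{eq:intro-moment}
   \sup_{\|u_0\|_{\Lip}\le M}
   \big(\E|G(v)-\ell(v)|^q\big)^{1/q}\le\varepsilon .
\end{equation}
When time is adjoined to $v$ as a channel, trees of height $d+4$ suffice. When
first derivatives are allowed, the invariance requirement disappears.

We build on the approach of Du, Feng and Wang \cite{DFW} to operator learning
with distribution-valued inputs. They access the forcing through smoothing
linear measurements, trade regularity for compactness in a norm controlled by
the Schauder estimate, and treat the complement of a ball by Fernique's
theorem. Their smoothing is a Fourier cutoff, and their network clips its
inputs to a box. A readout \eqref{eq:readout} has neither operation at its
disposal. Our proof shows that the model generates a substitute for each.

The substitute for the cutoff is the family of multipliers $S(t-s)v(s)$,
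$s<t$. These functions are real analytic however rough the forcing is. The
features at $(T,0)$ do not reveal them point by point, but they do reveal their
joint distribution under the heat kernel, together with the inner products of
their gradients. These inner products define a metric on the space of common
level sets. A recurrence argument on the torus shows that the level sets are
flat and parallel. The metric is therefore Euclidean, which produces the matrix
$R$.

The substitute for clipping is needed because features of high degree have
heavy tails. Already the cube of a Gaussian variable is not determined by its
moments \cite{Berg}, while the features of degree at most two do not separate
signals (Remark~\ref{rem:examples}). We use the single feature
$Z=K[|v|^2](T,0)$. Its tails are light enough for polynomials in $Z$ to imitate
the indicator of $\{Z\le\rho\}$. On that set, each member of a separating
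family of functionals is bounded.

\subsection{Related literature}

For signatures, linear universality on compact sets follows from uniqueness and
the shuffle identity. Its analogue for $K$ involves spatial derivatives, and we
use a limiting argument in its place. Global approximation by signatures is
proved in weighted spaces in \cite{CST} and in $L^p$ for Brownian motion in
\cite{CP}. Those results rest on a separating family of low-order features with
exponential moments. Non-geometric rough paths are treated in \cite{CKP}, and
the characterization of laws by expected signatures in \cite{CL,CO}. Other
multiparameter signatures have their own uniqueness and universality theory
\cite{GLNO,DEHT}, but they do not involve the heat kernel.

Approximation theorems for SPDEs have so far used other encodings, such as
Fourier measurements \cite{DFW} and Wiener chaos coordinates \cite{NS}; see also
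\cite{Shi}. These coordinates determine the noise by construction. For model
features, that property is the main issue.

Several ingredients come from other subjects. That trees encode iterated
neighborhood distributions is known for graphs \cite{Dvorak} and graphons
\cite{GR}, where they determine only the fractional isomorphism class. The
recovery of a metric from a diffusion operator is the carr\'e du champ identity
\cite{BGL}. Mendes and Radeschi \cite{MR} relate polynomial algebras closed
under the Laplacian to equidistant partitions of spheres.
Lemma~\ref{lem:flat} is a version, allowing singular fibers, of the splitting
phenomenon for metric foliations of compact flat manifolds; see \cite{GW}.
Conditioning on a moment-determinate variable is a classical device in the
multidimensional moment problem \cite{Sch}.

Our results are qualitative. We do not bound the number of features in terms of
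$\varepsilon$, and we do not claim that the height bounds are optimal. The
framework of \cite{CGW} also allows other operators, such as the wave operator,
which we do not treat.

Section~\ref{sec:prelim} defines the features and shows how they resolve time.
Section~\ref{sec:unique} proves the uniqueness theorem, and
Section~\ref{sec:approx} the approximation theorems. Section~\ref{sec:spde}
applies them to stochastic heat equations.

\section{Preliminaries}\label{sec:prelim}

\subsection{The heat semigroup and function spaces}

Fix $T>0$ and integers $d,m\ge1$. Set
\[
   \T^d=(\R/2\pi\Z)^d,\qquad D_T=[0,T]\times\T^d,\qquad Y=C(D_T;\R^m),
\]
with $\|v\|:=\sup_{D_T}|v|$. Elements of $Y$ are called \emph{signals}. We
identify functions on $\T^d$ with periodic functions on $\R^d$. Let $p_t>0$ be
the periodic heat kernel, and define
\[
   S(t)f=p_t*f,\qquad Kf(t)=\int_0^tS(t-r)f(r)\,dr .
\]
The semigroup property gives
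\begin{equation}\label{eq:iterate}
   K^{i+1}f(t)=\int_0^t\frac{(t-r)^i}{i!}\,S(t-r)f(r)\,dr,\qquad i\ge0 .
\end{equation}

On $\R^d$, the operator $S(t)$ is convolution with a Gaussian. It therefore
acts on all bounded continuous functions and commutes with all rigid motions.
It is injective on this class, since the Fourier transform of a Gaussian has no
zeros. For $f\in C(\T^d)$, the function $S(t)f(y)$ is jointly real analytic in
$(t,y)$ for $t>0$. Indeed, its Fourier series converges locally uniformly for
complex $y$ and $\operatorname{Re}t>0$.

\subsection{Distribution-valued forcing}

Let $\cC^\beta(D_T)$ be the parabolic H\"older--Besov space of order $\beta$.
Let $C^\gamma_{\mathfrak s}(D_T)$ be the H\"older space for the distance
$|t-s|^{1/2}+d_{\T^d}(x,y)$, and let $\|u_0\|_{\Lip}$ be the sum of the uniform
norm and the Lipschitz constant. We use two standard facts in the form given in
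\cite[Section~2]{DFW}. They hold for every $d\ge1$.

\begin{lemma}[Schauder and Fernique estimates]\label{lem:schauder}
Let $-2<\beta<0$ and $0<\gamma<\min\{1,\beta+2\}$.
\begin{enumerate}
\item For $\phi\in\cC^\beta(D_T)$, the solution $K\phi$ of
$(\partial_t-\Delta)w=\phi$, $w(0)=0$, is continuous. The signal
$v=(S(\cdot)u_0,K\phi)$ satisfies
\[
   \|v\|_{C^\gamma_{\mathfrak s}(D_T)}
   \le C_0\big(\|u_0\|_{\Lip}+\|\phi\|_{\cC^\beta(D_T)}\big).
\]
\item If $\eta$ is a centered Gaussian Borel random variable in a separable
closed subspace of $\cC^\beta(D_T)$, then
$\E\exp(c\|\eta\|_{\cC^\beta}^2)<\infty$ for some $c>0$.
\end{enumerate}
\end{lemma}

The data are recovered from the signal by $u_0=v^1(0)$ and
$\phi=(\partial_t-\Delta)v^2$. Until Section~\ref{sec:spde}, we work with an
arbitrary $v\in Y$.

\subsection{Model features}

\begin{definition}[Features and readouts]\label{def:model}
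A feature is a map $\tau:Y\to C(D_T)$ in one of the countable sets
\[
   \cM_0=\{v^1,\ldots,v^m\},\qquad
   \cM_{n+1}=\cM_n\cup\{K[\tau_1\cdots\tau_p]:p\ge1,\ \tau_i\in\cM_n\},
\]
or in one of the sets $\cM_n^+$ defined by the same recursion from
$\cM_0^+=\{t,v^1,\ldots,v^m\}$. Throughout, $(\cF_n)_{n\ge0}$ denotes either of
the following sequences:
\begin{enumerate}
\item the plain model, $\cF_n=\bigcup_{j\ge0}\cM_j$ for every $n$;
\item the time-augmented model of height $n$, $\cF_n=\cM_n^+$.
\end{enumerate}
We write $\cL_n$ for the space of readouts \eqref{eq:readout} with
$\tau_j\in\cF_n$.
\end{definition}

All results hold for both choices. In the terminology of \cite{CGW}, $\cM_n$ is
the model of height $n$ without derivatives generated by the functions $v^i$,
with unrestricted additive width. For $v=(S(\cdot)u_0,K\eta)$, the plain model
is their model of $(u_0,\eta)$ with multiplicative width one.

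By induction, every feature is continuous on $Y$ and obeys a causal bound
\begin{equation}\label{eq:growth}
   \sup_{[0,s]\times\T^d}|\tau[v]|
   \le C_\tau\Big(1+\sup_{[0,s]\times\T^d}|v|\Big)^{N_\tau},
   \qquad0\le s\le T .
\end{equation}
A \emph{polynomial in $\cF_n$} is a real polynomial in finitely many of its
elements, evaluated pointwise on $D_T$. It also satisfies \eqref{eq:growth}.

\begin{definition}[Congruence]
Signals $v,v'\in Y$ are congruent, written $v\sim v'$, if
\eqref{eq:congruent} holds for some $R\in O(d)$. A functional $G$ on a set
$E\subset Y$ is invariant if $G(v)=G(v')$ whenever $v,v'\in E$ are congruent. A
subset of $Y$ is invariant if its indicator is.
\end{definition}

Since $S(t)$ commutes with $R$, induction shows that \eqref{eq:congruent}
implies
\begin{equation}\label{eq:equivariance}
   \tau[v'](t,Rz)=\tau[v](t,z)\qquad\text{for every feature }\tau .
\end{equation}
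Every readout is therefore invariant.

The next lemma extracts a single time from the integral defining $K$. Its case
$s=t$ replaces the shuffle identity.

\begin{lemma}[Time slices]\label{lem:slice}
Let $P$ be a polynomial in $\cF_n$, and let $0\le s\le t\le T$ with $t>0$.
There are affine combinations $\ell_j$ of elements of $\cF_{n+1}$, with
coefficients independent of $v$, such that
\[
   \ell_j[v](t)\longrightarrow S(t-s)\big(P[v](s)\big)\quad\text{in }C(\T^d),
\]
uniformly for $v$ in compact subsets of $Y$. Moreover,
$\|\ell_j[v](t)\|_\infty\le C(1+\|v\|)^N$ with $C,N$ independent of $j$ and
$v$.
\end{lemma}

\begin{proof}
Since $S(t-s)1=1$, we may assume that $P$ has no constant term. Let $w_j$ be
the polynomial probability density on $[0,t]$ proportional to
$(1-(r-s)^2/T^2)^j$. Consider
\begin{equation}\label{eq:weighted}
   \int_0^tw_j(r)\,S(t-r)\big(P[v](r)\big)\,dr .
\end{equation}
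In the time-augmented model, this is $K[w_jP](t)$. In the plain model, expand
$w_j$ in powers of $t-r$ and use \eqref{eq:iterate}. In both cases,
\eqref{eq:weighted} is a linear combination of elements of $\cF_{n+1}$ at time
$t$.

The densities $w_j$ concentrate at $s$, and $(r,v)\mapsto S(t-r)(P[v](r))$ is
continuous with values in $C(\T^d)$. This gives the convergence. The bound
follows from \eqref{eq:growth}.
\end{proof}

For $t=T$, we denote the value of the limit at the origin by
\begin{equation}\label{eq:Phi}
   \Phi_{s,P}(v):=\int_{\T^d}p_{T-s}(y)\,P[v](s,y)\,dy,\qquad0\le s<T .
\end{equation}

\section{Recovering the signal from its model}\label{sec:unique}

\subsection{A flatness lemma on the torus}

We begin with the geometric step. Its hypothesis is local, and periodicity
enters through analytic continuation along straight lines.

\begin{lemma}[Flat level sets]\label{lem:flat}
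Let $u=(u_1,\ldots,u_k):\R^d\to\R^k$ be periodic and real analytic. Suppose
that, on a ball $U$ around $y_0$, the differential $du$ has rank $k$ and
\[
   \nabla u_a\cdot\nabla u_b=\Gamma_{ab}(u),\qquad1\le a,b\le k,
\]
for smooth functions $\Gamma_{ab}$. Then $u(y+V)=u(y)$ for all $y\in\R^d$ and
all $V\in\ker du(y_0)$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: normal lines.}
Fix $\theta\in\R^k$ and put $X(y)=\sum_a\theta_a\nabla u_a(y)$. Let
$h(q,p)=\frac12\sum_{a,b}\Gamma_{ab}(q)p_ap_b$. For $y\in U$, let $(q(t),p(t))$
solve Hamilton's equations for $h$ with initial value $(u(y),\theta)$. For small
$|t|$, let $z(t)$ solve
\[
   \dot z=\sum_ap_a(t)\nabla u_a(z),\qquad z(0)=y .
\]
Then $\frac d{dt}u(z)=\Gamma(u(z))p$, so $u(z(t))=q(t)$ by uniqueness.
Moreover,
\[
   \ddot z=\sum_a\dot p_a\nabla u_a
      +\nabla_z\,\frac12\Big|\sum_ap_a\nabla u_a\Big|^2
   =\sum_a\big(\dot p_a+\partial_{q_a}h\big)\nabla u_a=0 .
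\]
Thus $z(t)=y+tX(y)$, and $u(y+tX(y))=q(t)$ depends on $y$ only through $u(y)$.
By analyticity in $t$,
\begin{equation}\label{eq:lines}
   u\big(y+tX(y)\big)=u\big(y_1+tX(y_1)\big)\qquad\text{for all }t\in\R
\end{equation}
whenever $y,y_1\in U$ and $u(y)=u(y_1)$.

\medskip
\noindent\textbf{Step 2: recurrence.}
Fix $y\in U$, $V\in\ker du(y)$ and $\rho\in\R$. Set
$A=\sum_a\theta_a\nabla^2u_a(y)$. Choose a smooth curve $\gamma$ in the level
set of $u$ with $\gamma(0)=y$ and $\gamma'(0)=V$. By Dirichlet's approximation
theorem, there are $t_j\to\infty$ with $t_jX(y)\to0$ modulo $2\pi\Z^d$. For
$y_j=\gamma(\rho/t_j)$, Taylor's formula gives
\[
   y_j+t_jX(y_j)=y+t_jX(y)+\rho AV+O(1/t_j).
\]
Insert $y_1=y_j$ and $t=t_j$ in \eqref{eq:lines}. Periodicity yields, in the
limit,
\begin{equation}\label{eq:line-in-level}
   u(y+\rho AV)=u(y)\qquad\text{for all }\rho\in\R .
\end{equation}

\medskip
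\noindent\textbf{Step 3: the kernel is constant.}
Differentiating \eqref{eq:line-in-level} at $\rho=0$ shows that the symmetric
matrix $A$ preserves $\ker du(y)$. Let $V\in\ker du(y)$ be a unit eigenvector
with eigenvalue $\lambda$. The second derivative of
$\rho\mapsto\theta\cdot u(y+\rho AV)$ at zero equals $\lambda^3$, so
$\lambda=0$. Since $\theta$ was arbitrary, each $\nabla^2u_a(y)$ vanishes on
$\ker du(y)$. By symmetry, its range lies in the span of the $\nabla u_b(y)$.

Now let $V\in\ker du(y_0)$. Along a segment in $U$ starting at $y_0$, the
numbers $V\cdot\nabla u_a$ solve a homogeneous linear differential equation
with zero initial value. Hence $\partial_Vu=0$ on $U$, and by analyticity on
$\R^d$.
\end{proof}

\subsection{Gradient pairings from time slices}

Fix $v,v'\in Y$. To compare them, let $\Sigma=\T^d\sqcup\T^d$ be the disjoint
union of two copies of the torus. The semigroup acts on each copy separately.
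For a feature $\tau$, let $\tau(t)\in C(\Sigma)$ be equal to $\tau[v](t)$ on
the first copy and to $\tau[v'](t)$ on the second. We write $\mathbf v^i(t)$ for
the function obtained in this way from the feature $v^i$.

Let $\cB_n(t)$ be the closed unital subalgebra of $C(\Sigma)$ generated by
$\{\tau(t):\tau\in\cF_n\}$. These algebras increase with $n$.
Lemma~\ref{lem:slice} and the contractivity of $S$ give
\begin{equation}\label{eq:propagate}
   S(t-s)\cB_n(s)\subset\cB_{n+1}(t),\qquad0\le s<t\le T .
\end{equation}
For $0<t<T$, define families of real analytic functions on $\Sigma$ by
\begin{align*}
   \cG_1(t)&=\{S(t-s)\mathbf v^i(s):0\le s<t,\ 1\le i\le m\},\\
   \cG_{n+1}(t)&=\cG_n(t)\cup\{\nabla f\cdot\nabla g:f,g\in\cG_n(t)\}.
\end{align*}
Although the model contains no derivatives, it determines these functions.

\begin{lemma}\label{lem:pairing}
For $0<t<T$ and $n\ge1$, one has $\cG_n(t)\subset\cB_n(t)$.
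\end{lemma}

\begin{proof}
Let $\cD_n$ consist of the functions $f$ that, for some $a\in[0,t)$, are real
analytic on $(a,T)\times\Sigma$ and satisfy $f(r)\in\cB_n(r)$ for all
$r\in(a,T)$. These classes increase with $n$ and are closed under linear
combinations and products. By \eqref{eq:propagate},
$r\mapsto S(r-s)\mathbf v^i(s)$ belongs to $\cD_1$ for $s<t$.

Write $L=\partial_r-\Delta$. For $f\in\cD_n$, Duhamel's formula gives
\[
   Lf(r)=\lim_{h\downarrow0}\frac{f(r)-S(h)f(r-h)}h\quad\text{in }C(\Sigma).
\]
The quotient lies in $\cB_{n+1}(r)$ by \eqref{eq:propagate}, so
$Lf\in\cD_{n+1}$. For $f,g\in\cD_n$, it follows that
\[
   2\nabla f\cdot\nabla g=fLg+gLf-L(fg)\in\cD_{n+1}.
\]
By induction, each element of $\cG_n(t)$ is the value at time $t$ of an element
of $\cD_n$.
\end{proof}

\subsection{The uniqueness theorem}

We first prove a version that uses only times before $T$. This form is needed
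again in Section~\ref{sec:local}.

\begin{proposition}\label{prop:slices}
Suppose that $\Phi_{s,P}(v)=\Phi_{s,P}(v')$ for all $s\in[0,T)$ and all
monomials $P$ in $\cF_{d+1}$. Then $v\sim v'$.
\end{proposition}

\begin{proof}
Let $\varepsilon\in(0,1)$. Choose $t\in(0,T)$ with $T-t<\varepsilon$ such that
$p_{T-t}$ gives mass greater than $1/2$ to the ball $\{|y|<\varepsilon\}$. We
will find $y,y'\in\R^d$ and $R\in O(d)$ with $|y|,|y'|<\varepsilon$ and
\begin{equation}\label{eq:almost}
   v(s,y+z)=v'(s,y'+Rz),\qquad0\le s<t,\quad z\in\R^d .
\end{equation}
The proposition then follows by letting $\varepsilon\to0$ along a sequence for
which $R$ converges, since $v$ and $v'$ are continuous.

Let $\mu$ and $\mu'$ be the probability measures with density $p_{T-t}$ on the
first and second copy in $\Sigma$. Write $\cG_n=\cG_n(t)$ and
$\cB=\cB_{d+1}(t)$. The hypothesis implies
\begin{equation}\label{eq:same-law}
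   \int f\,d\mu=\int f\,d\mu',\qquad f\in\cB .
\end{equation}

\medskip
\noindent\textbf{Step 1: stabilization of the rank.}
Set
\[
   r_n=\max_{y\in\Sigma}\,\dim\operatorname{span}\{\nabla g(y):g\in\cG_n\}.
\]
If $r_1=0$, injectivity of the semigroup shows that $v(s)$ and $v'(s)$ are
constant in space for $s<t$. The hypothesis with $P=v^i$ shows that the
constants agree, and \eqref{eq:almost} holds.

Otherwise $1\le r_1\le r_2\le\cdots\le d$, so $r_n=r_{n+1}=:k$ for some
$n\le d$. By Lemma~\ref{lem:pairing}, $\cG_{n+1}\subset\cB$. Choose
$u_1,\ldots,u_k\in\cG_n$ such that
\[
   D:=\det(\nabla u_a\cdot\nabla u_b)_{a,b\le k}\ge0
\]
is not identically zero on $\Sigma$. Since $D\in\cB$, equation
\eqref{eq:same-law} shows that $D$ is not identically zero on either copy. As
$D$ is analytic, the open set $\Sigma_0=\{D>0\}$ has full measure in both.

\medskip
\noindent\textbf{Step 2: flat level sets.}
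On $\Sigma_0$, the map $u=(u_1,\ldots,u_k)$ is a submersion, and the gradient
of every $g\in\cG_{n+1}$ lies in the span of the $\nabla u_a$. Complete $u$ to
analytic local coordinates ranging over a cube. We obtain, around each point of
$\Sigma_0$, a chart $U$ such that $Q_U=u(U)$ is an open cube in $\R^k$ and
\begin{equation}\label{eq:chart}
   g=h_{g,U}\circ u\quad\text{on }U,\qquad g\in\cG_{n+1},
\end{equation}
with $h_{g,U}$ analytic on $Q_U$.

This applies to $g=\nabla u_a\cdot\nabla u_b$, so Lemma~\ref{lem:flat} can be
used on each copy. On the first copy, the $\nabla u_a$ therefore span a fixed
$k$-dimensional subspace $H\subset\R^d$ at every point of $\Sigma_0$. On the
second they span a fixed subspace $H'$. Since $\Sigma_0$ is dense, every
$g\in\cG_{n+1}$ is invariant under translations by $H^\perp$ on the first copy
and by $(H')^\perp$ on the second.

\medskip
\noindent\textbf{Step 3: matching two charts.}
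Let $\Psi:\Sigma\to\R^{\N}$ list a countable dense subset of $\cB$. Points with
the same image under $\Psi$ give the same value to every element of $\cB$. The
coordinates of $\Psi$ are bounded, and their joint moments under $\mu$ and
$\mu'$ agree by \eqref{eq:same-law}. Hence $\Psi_*\mu=\Psi_*\mu'=:\nu$.

In each copy, write $\Sigma_0\cap\{|y|<\varepsilon\}$ as a countable union of
compact sets, each contained in a chart. The images of the two unions under
$\Psi$ both have $\nu$-measure greater than $1/2$. We can therefore choose one
of these compact sets in each copy, say $C\subset U$ and $C'\subset U'$, such
that
\[
   \nu(E)>0,\qquad E:=\Psi(C)\cap\Psi(C').
\]

Let $W=u(\Psi^{-1}(E))$, a compact subset of $\R^k$. Then
$\mu(u^{-1}(W))\ge\nu(E)>0$. The preimage of a null set under a submersion is
null, so $W$ has positive Lebesgue measure. Each point of $W$ has the form
$u(y)=u(y')$ with $y\in C$, $y'\in C'$ and $\Psi(y)=\Psi(y')$. By
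\eqref{eq:chart}, $h_{g,U}=h_{g,U'}$ on $W$. These functions are analytic on the
connected set $Q_U\cap Q_{U'}\supset W$, and hence
\begin{equation}\label{eq:match}
   h_{g,U}=h_{g,U'}\quad\text{on }Q_U\cap Q_{U'},\qquad g\in\cG_{n+1}.
\end{equation}
Fix one such pair $y,y'$, represented by vectors of length less than
$\varepsilon$.

\medskip
\noindent\textbf{Step 4: construction of the isometry.}
Restrict $u$ to $y+H$ on the first copy and to $y'+H'$ on the second. These
restrictions are local coordinates near $y$ and $y'$. In both coordinate
systems, the inverse of the Euclidean metric tensor is
$(\nabla u_a\cdot\nabla u_b)$. By \eqref{eq:match}, it is the same function of
$u$ in both.

The transition map is thus an isometry between small Euclidean balls, so it has
the form $y+z\mapsto y'+R_0z$ with $R_0:H\to H'$ a linear isometry. Extend
$R_0$ to $R\in O(d)$. By \eqref{eq:match} and Step~2, each $g\in\cG_1$ takes
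the same value at $y+z$ in the first copy as at $y'+Rz$ in the second, for all
small $z\in\R^d$. Analyticity extends this to all $z$. In other words,
\[
   S(t-s)\big[v(s,y+\cdot)-v'(s,y'+R\,\cdot)\big]=0\quad\text{on }\R^d,
   \qquad0\le s<t .
\]
Injectivity of $S(t-s)$ on bounded continuous functions gives
\eqref{eq:almost}.
\end{proof}

\begin{theorem}[Uniqueness for models]\label{thm:unique}
For $v,v'\in Y$, the following are equivalent:
\begin{enumerate}
\item $v\sim v'$;
\item $\tau[v](T,0)=\tau[v'](T,0)$ for every feature $\tau$;
\item $\tau[v](T,0)=\tau[v'](T,0)$ for every $\tau\in\cF_{d+2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:equivariance}, (1) implies (2), which implies (3). Under (3),
Lemma~\ref{lem:slice} with $t=T$ gives the hypothesis of
Proposition~\ref{prop:slices}, and (1) follows.
\end{proof}

\begin{remark}\label{rem:examples}
The matrix $R$ need not be a symmetry of the torus. For instance, $\cos(5z_1)$
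and $\cos(3z_1+4z_2)$ are congruent.

Features of degree at most two in $v$ do not suffice. Consider the
time-independent signals
\[
   v_\pm=\sin z_1+\sin z_2\pm\sin z_1\sin z_2 .
\]
Their linear features vanish at the origin. Their quadratic features agree
there because $v_-(z)=-v_+(-z)$. The signals are not congruent, since
$\max v_+=3$ and $\max v_-=1$.
\end{remark}

\section{Approximation results}\label{sec:approx}

\subsection{Approximation on compact sets}

\begin{theorem}[Uniform approximation]\label{thm:compact}
Let $\cK\subset Y$ be compact. The closure of $\cL_{d+3}$ in $C(\cK)$ consists
exactly of the continuous invariant functionals on $\cK$.
\end{theorem}

\begin{proof}
Limits of readouts are invariant. Conversely, the functionals
$v\mapsto P[v](T,0)$, with $P$ a polynomial in $\cF_{d+2}$, form a unital
algebra. By Theorem~\ref{thm:unique}, this algebra separates signals that are
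not congruent. By the Stone--Weierstrass theorem, its closure contains every
continuous invariant functional. Lemma~\ref{lem:slice} with $s=t=T$ shows that
each element of the algebra is a uniform limit of elements of $\cL_{d+3}$.
\end{proof}

\subsection{Localization by a quadratic feature}\label{sec:local}

To leave compact sets, we use the readout
\begin{equation}\label{eq:Z}
   Z(v):=K[|v|^2](T,0)
   =\int_0^T\!\!\int_{\T^d}p_{T-r}(y)|v(r,y)|^2\,dy\,dr\le T\|v\|^2 .
\end{equation}
It controls only a weighted $L^2$ norm of $v$, so we smooth the signal before
taking products. Let $(s_j,P_j)_{j\ge1}$ enumerate the pairs consisting of a
rational number in $[0,T)$ and a monomial in $\cF_{d+1}$. Define
\[
   \xi_j(v):=\Phi_{s_j,P_j}(K^dv),\qquad\Xi:=(\xi_j)_{j\ge1}:Y\to\R^{\N}.
\]
Each $\xi_j$ is continuous and has polynomial growth. We say that functionals
converge \emph{with polynomial domination} if they converge pointwise on $Y$
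and obey a common bound $C(1+\|v\|)^N$.

\begin{lemma}\label{lem:Xi}
The following statements hold.
\begin{enumerate}
\item Each $\xi_j$ is a limit, with polynomial domination, of elements of
$\cL_{d+3}$.
\item Each $\xi_j$ is bounded on $\{Z\le\rho\}$ for every $\rho<\infty$.
\item $\Xi(v)=\Xi(v')$ if and only if $v\sim v'$.
\item Every invariant Borel functional on a Borel set $E\subset Y$ is the
restriction of $\bar G\circ\Xi$ for some Borel function $\bar G$ on $\R^{\N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The components of $K^dv$ are polynomials in $\cF_1$ without constant term.
This is immediate for the plain model. For the time-augmented model, expand
$(t-r)^{d-1}$ in \eqref{eq:iterate}. By induction, for $\tau\in\cF_n$ the map
$v\mapsto\tau[K^dv]$ is a polynomial in $\cF_{n+1}$ without constant term. Thus
$P_j[K^dv]$ is a polynomial in $\cF_{d+2}$, and Lemma~\ref{lem:slice} applies.

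(2) Fix $s<T$. The kernel $p_{T-r}(y)$ has a positive lower bound on
$[0,s]\times\T^d$, so
\[
   \|v\|_{L^2([0,s]\times\T^d)}^2\le C_sZ(v).
\]
Also $\|p_h\|_{L^2}^2=p_{2h}(0)\le Ch^{-d/2}$ for $h\le T$, and
$\int_0^Th^{2d-2-d/2}\,dh<\infty$ for $d\ge1$. The Cauchy--Schwarz inequality
in \eqref{eq:iterate} gives
\[
   \sup_{[0,s]\times\T^d}|K^dv|\le C_s'\,Z(v)^{1/2}.
\]
Now apply the causal bound \eqref{eq:growth} with $s=s_j$.

(3) If $v\sim v'$, then $\Xi(v)=\Xi(v')$ by (1). Conversely, suppose that
$\Xi(v)=\Xi(v')$. Since $\Phi_{s,P}$ is continuous in $s$,
Proposition~\ref{prop:slices} gives $K^dv\sim K^dv'$. Apply
$(\partial_t-\Delta)^d$ in the sense of distributions on $(0,T)\times\R^d$.
This operator commutes with $O(d)$, so $v\sim v'$.

(4) Let $G$ be such a functional, let $B\subset\R$ be Borel, and put
$A=G^{-1}(B)$. By (3), $\Xi(A)$ and $\Xi(E\setminus A)$ are disjoint analytic
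sets. Lusin's theorem \cite[Theorem~14.7]{Kechris} separates any two such sets
by a Borel set. Thus $G$ is measurable for the $\sigma$-field generated by
$\Xi|_E$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:annihilate}
Let $\lambda$ be a finite signed Borel measure on $Y$ such that
$\int e^{c\|v\|}\,d|\lambda|<\infty$ for some $c>0$. If $\int\ell\,d\lambda=0$
for every $\ell\in\cL_{d+4}$, then $\int G\,d\lambda=0$ for every invariant
Borel functional $G\in L^1(|\lambda|)$.
\end{proposition}

\begin{proof}
Limits with polynomial domination may be taken under the integral. By
Lemma~\ref{lem:slice} with $s=t=T$, the measure $\lambda$ annihilates every
finite product of elements of $\cL_{d+3}$. Let $Q$ be a monomial in the
$\xi_j$, possibly $Q=1$. Since $Z\in\cL_1$, Lemma~\ref{lem:Xi}(1) gives
\begin{equation}\label{eq:moments}
   \int QZ^i\,d\lambda=0,\qquad i\ge0 .
\end{equation}

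By \eqref{eq:Z}, the function
\[
   \zeta\longmapsto\int Q\cos\big(\zeta\sqrt Z\big)\,d\lambda
\]
is holomorphic on the strip $|\operatorname{Im}\zeta|<c/\sqrt T$. All its
derivatives at zero vanish by \eqref{eq:moments}, so it vanishes identically.
A finite signed measure on $[0,\infty)$ is determined by its cosine transform.
The image of $Q\lambda$ under $\sqrt Z$ is therefore zero, and
\[
   \int_{\{Z\le\rho\}}Q\,d\lambda=0,\qquad\rho\ge0 .
\]

Fix $N$ and $\rho$. The image of $\one_{\{Z\le\rho\}}\lambda$ under
$(\xi_1,\ldots,\xi_N)$ has compact support by Lemma~\ref{lem:Xi}(2). All its
moments vanish, so it is zero. Letting $\rho\to\infty$, and using that $N$ is
arbitrary, we obtain $\Xi_*\lambda=0$. Lemma~\ref{lem:Xi}(4) now gives the
conclusion for bounded $G$, and truncation gives the general case.
\end{proof}

\subsection{Global approximation and stochastic moments}

The first consequence is a deterministic estimate on all dilates of a compact
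set.

\begin{theorem}[Weighted approximation]\label{thm:weighted}
Let $\cK\subset Y$ be compact. Let $G$ be a continuous invariant functional of
polynomial growth on the cone $\{rw:w\in\cK,\ r\ge0\}$. For every
$\varepsilon>0$, there is $\ell\in\cL_{d+4}$ such that
\[
   |G(rw)-\ell(rw)|\le\varepsilon e^r,\qquad w\in\cK,\quad r\ge0 .
\]
\end{theorem}

\begin{proof}
The space $X=\cK\times[0,\infty)$ is locally compact. The functions
$e^{-r}G(rw)$ and $e^{-r}\ell(rw)$ belong to $C_0(X)$. If the assertion fails,
the Hahn--Banach and Riesz theorems give a finite signed measure $\kappa$ on
$X$ that annihilates all the functions $e^{-r}\ell(rw)$ but not $e^{-r}G(rw)$.

Let $\lambda$ be the image of $e^{-r}\kappa$ under $(w,r)\mapsto rw$. It
satisfies the hypotheses of Proposition~\ref{prop:annihilate} whenever
$c\sup_{\cK}\|w\|\le1$. The cone is $\sigma$-compact, so
Lemma~\ref{lem:Xi}(4) extends $G$ to an invariant Borel functional on $Y$.
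Hence $\int G\,d\lambda=0$, a contradiction.
\end{proof}

For a fixed input law, continuity of the target is unnecessary. Given a random
signal $v$ on a probability space $(\Omega,\PP)$, let $\cI$ be the
$\sigma$-field of events $\{v\in A\}$ with $A$ invariant and Borel.

\begin{theorem}[Approximation in every finite moment]\label{thm:Lq}
Suppose that $\E e^{c\|v\|}<\infty$ for some $c>0$. For every
$q\in[1,\infty)$, the closure of $\{\ell(v):\ell\in\cL_{d+4}\}$ in
$L^q(\Omega)$ is exactly $L^q(\Omega,\cI,\PP)$.
\end{theorem}

\begin{proof}
Every readout is invariant and has polynomial growth, so it lies in
$L^q(\Omega,\cI,\PP)$. Let $q'$ be the conjugate exponent, and suppose that
$g\in L^{q'}(\Omega)$ annihilates the readouts. Set
$\lambda(A)=\E[g\one_A(v)]$. H\"older's inequality gives
\[
   \int e^{c\|v\|/q}\,d|\lambda|
   \le\|g\|_{L^{q'}}\big(\E e^{c\|v\|}\big)^{1/q}<\infty .
\]
By Proposition~\ref{prop:annihilate}, $\lambda(A)=0$ for every invariant Borel
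set $A$. Thus $g$ annihilates $L^q(\Omega,\cI,\PP)$, and the Hahn--Banach
theorem completes the proof.
\end{proof}

\begin{corollary}[Expected models]
Let $v$ and $v'$ be random signals whose norms have an exponential moment. Then
$\E\,\tau[v](T,0)=\E\,\tau[v'](T,0)$ for all $\tau\in\cF_{d+4}$ if and only if
their laws agree on invariant Borel sets.
\end{corollary}

\begin{proof}
If the expectations agree, apply Proposition~\ref{prop:annihilate} to the
difference of the laws. The converse holds because readouts are invariant.
\end{proof}

\begin{remark}[The tail exponent is sharp]
In Theorem~\ref{thm:Lq}, one cannot replace $\|v\|$ by $\|v\|^\alpha$ with
$0<\alpha<1$. The classical counterexample from the moment problem applies. Let
$v$ be a random constant $a$ with density proportional to $e^{-|a|^\alpha}$ on
$\R$. Every readout is then a polynomial in $a$. For $b=\tan(\pi\alpha/2)$, the
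integral
\[
   \int_0^\infty a^{2j}e^{-(1-ib)a^\alpha}\,da
   =\alpha^{-1}\Gamma\big(\tfrac{2j+1}\alpha\big)(1-ib)^{-(2j+1)/\alpha}
\]
is purely imaginary. The bounded invariant variable $\cos(b|a|^\alpha)$ is
therefore orthogonal to all even powers of $a$, and by symmetry to all odd
powers. It is not an $L^1$ limit of readouts.
\end{remark}

\subsection{Models with derivatives}

The model with first derivatives in \cite{CGW} contains the functions
$K[\partial_iv]=\partial_iKv$. They are continuous, and depend continuously on
$v$, because $\|\nabla p_h\|_{L^1}\le Ch^{-1/2}$. Put
\[
   v^\nabla:=(v,\partial_1Kv,\ldots,\partial_dKv).
\]

\begin{corollary}\label{cor:derivative}
If $v^\nabla\sim(v')^\nabla$, then $v=v'$. Consequently, the features of
$v^\nabla$ at $(T,0)$ determine $v$. With readouts of $v^\nabla$,
Theorems~\ref{thm:compact} and~\ref{thm:weighted} hold without the invariance
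requirement, and Theorem~\ref{thm:Lq} holds with $\sigma(v)$ in place of $\cI$.
\end{corollary}

\begin{proof}
Let $R$ realize the congruence, and let $w,w'$ be corresponding components of
$Kv,Kv'$. Then $w(t,z)=w'(t,Rz)$, so
$\nabla w(t,z)=R^{\mathsf T}(\nabla w')(t,Rz)$. The additional channels give
$\nabla w(t,z)=(\nabla w')(t,Rz)$. Thus $R^{\mathsf T}$ fixes every value of
$\nabla w'$, and $Rz-z$ is orthogonal to all these values. It follows that
$w'(t,Rz)=w'(t,z)$. Hence $Kv=Kv'$, and $v=v'$.

The map $v\mapsto v^\nabla$ is a linear homeomorphism onto a closed subspace,
on which every functional is invariant. Apply the preceding theorems on this
subspace, using Lemma~\ref{lem:Xi}(4) to identify $\cI$.
\end{proof}

\section{Applications to stochastic heat equations}\label{sec:spde}

\subsection{Gaussian forcing}

We return to $v=(S(\cdot)u_0,K\phi)$ with $\phi\in\cC^\beta(D_T)$ and
$-2<\beta<0$. For $x\in\T^d$, write $v_x(t,z)=v(t,x+z)$. Since
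$\tau[v_x](T,0)=\tau[v](T,x)$, the number $\ell(v_x)$ is the same readout taken
at $(T,x)$.

\begin{theorem}\label{thm:spde}
Let $G:Y\to\R$ be continuous, invariant and of polynomial growth. For every
$\varepsilon>0$, there is $\ell\in\cL_{d+4}$ such that
\begin{equation}\label{eq:global}
   \sup_{x\in\T^d}|G(v_x)-\ell(v_x)|
   \le\varepsilon\exp\big(\|u_0\|_{\Lip}+\|\phi\|_{\cC^\beta}\big)
\end{equation}
for all Lipschitz $u_0$ and all $\phi\in\cC^\beta(D_T)$. If $\phi=\eta$ is
Gaussian as in Lemma~\ref{lem:schauder}, $M>0$ and $q\in[1,\infty)$, then $\ell$
can be chosen so that
\begin{equation}\label{eq:moment}
   \sup_{\|u_0\|_{\Lip}\le M}
   \Big(\E\sup_{x\in\T^d}|G(v_x)-\ell(v_x)|^q\Big)^{1/q}\le\varepsilon .
\end{equation}
In particular, one may take $G(v_x)=u(T,x)$, where $u$ is the mild solution of
\eqref{eq:she} with forcing $\phi$ and $F$ is globally Lipschitz.
\end{theorem}

\begin{proof}
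Let $\cK$ be the closed ball of radius $C_0$ in
$C^\gamma_{\mathfrak s}(D_T;\R^2)$. It is compact in $Y$ by the
Arzel\`a--Ascoli theorem, and it is stable under spatial translations. By
Lemma~\ref{lem:schauder}(1), $v_x\in r\cK$ for
$r=\|u_0\|_{\Lip}+\|\phi\|_{\cC^\beta}$. Theorem~\ref{thm:weighted} gives
\eqref{eq:global}. By Lemma~\ref{lem:schauder}(2),
$\E\exp(q\|\eta\|_{\cC^\beta})<\infty$, so \eqref{eq:moment} follows after
decreasing $\varepsilon$.

For the last assertion, consider the mild equation
\[
   u=v^1+v^2+K[F(u)].
\]
For every $v\in Y$, Picard iteration gives a periodic continuous solution. By
Gronwall's inequality, it depends on $v$ in a Lipschitz manner, and it is unique
among all bounded continuous functions on $[0,T]\times\R^d$. If $v'$ and $v$
satisfy \eqref{eq:congruent}, uniqueness gives $u'(t,Rz)=u(t,z)$. Thus
$G(v)=u(T,0)$ is Lipschitz and invariant. Uniqueness also gives
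$G(v_x)=u(T,x)$.
\end{proof}

The target need not be a value of a solution. For example, $\sup_{D_T}u$ is
covered by Theorem~\ref{thm:spde}, and the label $\one_{\{\sup_{D_T}u>1\}}$ by
Theorem~\ref{thm:Lq}.

\subsection{Consistency of least squares}

\begin{corollary}
Let $v$ satisfy the hypothesis of Theorem~\ref{thm:Lq}, and let
$U\in L^2(\Omega)$ be any response. Enumerate $\cF_{d+4}$. Let
$\widehat\ell_{N,n}$ be a least-squares fit of \eqref{eq:readout}, with the
first $N$ features, to $n$ independent copies of $(v,U)$. Then, almost surely,
\[
   \lim_{N\to\infty}\lim_{n\to\infty}
   \big\|\widehat\ell_{N,n}(v)-\E[U\mid\cI]\big\|_{L^2}=0,
\]
where the norm is taken over a new input. If $\E[U\mid v]$ is
$\cI$-measurable, the limit is the Bayes predictor. With the features of
$v^\nabla$, the limit is always the Bayes predictor.
\end{corollary}

\begin{proof}
Fix $N$, and choose a basis in $L^2(\Omega)$ of the span of $1$ and the first
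$N$ features. Its Gram matrix is invertible. By the strong law of large numbers
applied to the normal equations, $\widehat\ell_{N,n}(v)$ converges to the
orthogonal projection of $U$ onto this span. By Theorem~\ref{thm:Lq}, these
projections converge to $\E[U\mid\cI]$. The last assertion follows from
Corollary~\ref{cor:derivative}.
\end{proof}

\subsection{Space--time white noise}

Let $\eta$ be white noise on $D_T$. For $d\ge2$, the convolution $K\eta$ is a
distribution and its powers require renormalization. The model also contains
the linear tree
\[
   v(t,x):=K^d\eta(t,x)
   =\int_0^t\!\!\int_{\T^d}\frac{(t-r)^{d-1}}{(d-1)!}\,
      p_{t-r}(x-y)\,\eta(dr,dy).
\]
Its spatial Fourier coefficient at frequency $k$ has variance
$O((1+|k|)^{2-4d})$, and the usual application of Kolmogorov's criterion gives
a continuous version. The features generated by $v$ are thus ordinary
continuous functions. Since $\eta=(\partial_t-\Delta)^dv$, every functional of
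the noise is a functional of $v$.

\begin{corollary}
Let $d\ge1$ and $q\in[1,\infty)$. Let $G$ be Borel with $G(v)\in L^q(\Omega)$.
Then $G(v)$ is an $L^q$ limit of readouts in $\cL_{d+4}$ if and only if
$G(v(\cdot,R\,\cdot))=G(v)$ almost surely for every signed permutation matrix
$R$.
\end{corollary}

\begin{proof}
Signed permutations preserve the law of $v$ and leave every readout unchanged,
so the condition is necessary.

For sufficiency, let $E\subset Y$ be the open set of signals whose Fourier
coefficients at time $T$ and at the frequencies $e_1,\ldots,e_d$ are all
nonzero. Then $v\in E$ almost surely. The group of spatial periods of a signal
in $E$ is exactly $2\pi\Z^d$. A congruence between two such signals preserves
this lattice, so it is a signed permutation. The average of $G$ over signed
permutations is therefore invariant on $E$, and its value at $v$ is $G(v)$
almost surely. By Lemma~\ref{lem:Xi}(4), $G(v)\in L^q(\Omega,\cI,\PP)$. Finally,
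$v$ is Gaussian in the separable space $Y$, so Fernique's theorem gives the
hypothesis of Theorem~\ref{thm:Lq}.
\end{proof}

For example, let $d=1$, and let $u$ be the It\^o solution of
$\partial_tu=\Delta u+F(u)+\sigma(u)\eta$ with globally Lipschitz coefficients
and a constant initial value. The variable $u(T,0)$ has all moments
\cite{Walsh}. By uniqueness, it is unchanged when the noise is reflected. It is
therefore an $L^q$ limit of affine combinations of features, none of which
contains a product with $\eta$.

\end{document}
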